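# The minimax exponent for smooth functionals of a regression function under sequential design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function from a known Hölder ball of smoothness $s$ on $[0,1]^d$ is observed, with errors of finite variance, at $n$ points chosen by the experimenter. We consider arbitrary functionals of Fréchet smoothness $\gamma>1$ on the Sobolev space $W_m^2$ or on $C^m$, where $m<s$. In both classes the minimax risk of the hardest functional under sequential design is, up to logarithmic factors,
$$n^{-\frac{s-m}{2s}}+n^{-\frac{4(s-m)}{4s+d}}+n^{-\frac{\gamma(s-m)}{2s+d}}.$$
For $C^m$, three stages of sampling attain this order, whereas one stage gives only the exponent of the plug-in estimator. If $s>d/4$, every three times continuously differentiable functional on $C([0,1]^d)$ has a two-stage estimator that is asymptotically normal at rate $\sqrt n$ and efficient for normal errors. If $s<d/4$, there is a quadratic functional for which no sequential design gives this rate.

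**Key words:** Nonparametric regression, smooth functionals, sequential design, Grothendieck's inequality

## 1. Introduction

The estimation of a nonlinear functional of a curve has mostly been studied for observations whose location is not under the statistician's control. Integral functionals are treated in [4, 5, 13, 20] and plug-in estimators in [11]. General smooth functionals on $L^2$ are treated in [12, 16], and on Banach spaces in [8, 14]. Babilua, Nadaraya and Sokhadze [3] asked for the convergence rate and the limit law for a general smooth functional on $W_m^2$ in fixed design regression, using the Gasser–Müller estimator. Their question is our starting point. We do not use their results. Indeed, the $\sqrt n$ limit law stated there cannot hold for their whole class when $m\ge1$, since the class contains $a\mapsto a(t_0)$.

In a regression experiment the observation points can often be chosen, even in the light of earlier responses. The value of this freedom is known for particular targets. Optimal designs for linear functionals go back to Elfving [9]. Sequential design improves the rate for the minimizer of a strongly convex function [19]. It does not improve the exponent for recovering a Hölder function [7] or for minimizing one without convexity [17]. Several distribution functionals are treated in a bandit model in [22]. We know of no corresponding result for a general smooth functional.

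We study the model
$$Y_i=a(t_i)+\varepsilon_i,\qquad t_i\in I=[0,1]^d,\quad i=1,\dots,n, \tag{1}$$
where $a$ lies in a known Hölder ball of smoothness $s$ and the errors have finite variance. The functional $\mathfrak A$ has smoothness $\gamma>1$ on $W_m^2$ or on $C^m$, $m<s$, and no other structure. The second class is much larger. It contains integral functionals with smooth integrands, point values of derivatives, and functionals defined by differential equations. Put $\beta=s-m$ and
$$\psi_1=n^{-\beta/(2s)},\qquad \psi_2=n^{-4\beta/(4s+d)},\qquad \psi_3=n^{-\gamma\beta/(2s+d)}.$$
Theorems 2–4 give the following orders, up to logarithmic factors, for the minimax risk of the hardest functional in each class.

| Space | One-stage (randomized) design | Three-stage or fully sequential design |
|---|---|---|
| $W_m^2$ | $\psi_1+\psi_2+\psi_3$ | $\psi_1+\psi_2+\psi_3$ |
| $C^m$ | $n^{-\beta/(2s+d)}$ | $\psi_1+\psi_2+\psi_3$ |

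Thus sequential design makes smoothness in the uniform norm as good as smoothness in the Hilbert norm, and it does not change the exponent for the latter. If $s\ge d/4$ and $\gamma>1+d/(2s)$, the sequential risk is of exact order $\psi_1$, which does not depend on the dimension. Theorem 5 gives a central limit theorem with a variance that is optimal for normal errors. For $m=0$ it requires only $s>d/4$ and $\gamma>1+d/(2s)$. These are the conditions known for functionals that are smooth on $L^2$ and observed in white noise [12, 16].

Several ideas are borrowed. Expansion around a pilot estimator, with the multilinear terms split by scales, follows [5, 12, 13, 20]. Functionals made of bumps on a packing are due to Nemirovski [16]. His lower bound argument needs one experiment common to many functionals, so we replace it by an argument with linear codes. The hard quadratic functional is the Forrelation form of Aaronson and Ambainis [1], whose Gaussian argument for noiseless queries we adapt. Sampling estimators for multilinear forms appear in [1, 6], and Grothendieck's inequality is applied to query complexity in [2].

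## 2. Representation theorem

We first fix the assumptions. Write $s=\ell+\alpha$, where $\ell\ge0$ is an integer and $0<\alpha\le1$. Let $0\le m<s$ be an integer, and put
$$\|f\|_{C^m}=\sum_{|\nu|\le m}\|\partial^\nu f\|_\infty,\qquad \|f\|_{W_m^2}=\Big(\sum_{|\nu|\le m}\|\partial^\nu f\|_{L^2}^2\Big)^{1/2}.$$
The norm $\|f\|_{C^s}$ is $\|f\|_{C^\ell}$ plus the $\alpha$-Hölder constants of the derivatives of order $\ell$.

**Condition on $a$:**

- (a1) $a\in\Sigma=\{f:\|f\|_{C^s}\le L\}$.

**Condition on $\varepsilon_i$:**

- ($\varepsilon$1) The errors are independent and identically distributed, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2\in(0,\infty)$.

**Condition on the design:**

- (t1) At most $n$ observations are made in $K$ batches. The points of a batch may depend on the earlier batches and on an auxiliary randomization independent of the errors.

We call this a $K$-stage design. The case $K=n$ covers all sequential designs.

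Let $X$ be $C^m$ or $W_m^2$. Fix $\rho>0$, and let $U$ be the open $\rho$-neighborhood of $\Sigma$ in $X$. Let $\gamma>1$ and $k=\lceil\gamma\rceil-1$.

**Conditions on $\mathfrak A$:**

- ($\mathfrak A$1) $\mathfrak A:U\to\mathbb R$ has $k$ Fréchet derivatives, and $\|D^r\mathfrak A(f)\|\le1$ for $0\le r\le k$ and $f\in U$;
- ($\mathfrak A$2) $\|D^k\mathfrak A(f)-D^k\mathfrak A(g)\|\le\|f-g\|_X^{\gamma-k}$ for $f,g\in U$.

Denote this class by $\mathcal F^\gamma(X)$. By restriction, $\mathcal F^\gamma(W_m^2)\subset\mathcal F^\gamma(C^m)$. The set $\Sigma$ is compact in $X$. Hence any functional with $k+1$ continuous derivatives near $\Sigma$ is a multiple of a member of $\mathcal F^{k+1}(X)$, for some $\rho$.

The quantity to be determined is
$$\mathcal R_n^{(K)}(X)=\sup_{\mathfrak A\in\mathcal F^\gamma(X)}\ \inf\ \sup\ E|\widehat{\mathfrak A}-\mathfrak A(a)|.$$
The infimum is over $K$-stage designs and estimators, both of which may depend on $\mathfrak A$. The inner supremum is over (a1) and ($\varepsilon$1). Positive constants $c,C$ may depend on $d,s,m,\gamma,L,\rho,\sigma$, and $n$ is assumed large. For $z\in\mathbb R^N$, let $|z|_p$ be the $\ell_p$ norm and $\operatorname{rms}(z)=N^{-1/2}|z|_2$.

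*Interpolation.* Divide $I$ into dyadic cubes $Q$ of side $h_j=2^{-j}$. Take a smooth partition of unity $\{\chi_Q\}$, with $\chi_Q$ supported in the doubled cube and $|\partial^\nu\chi_Q|\le Ch_j^{-|\nu|}$. In every $Q$ place a scaled copy of a fixed tensor grid of $(\ell+1)^d$ interior nodes. Let $L_{Q,t}$ be the Lagrange polynomials of these nodes and $P_Qu=\sum_tu(t)L_{Q,t}$. Let $G_j$ be the set of all nodes of level $j$, and put $S_ju=\sum_Q\chi_QP_Qu$.

Let $u\in2\Sigma$. Since $P_Q$ reproduces polynomials of degree $\ell$, Taylor's formula gives
$$|\partial^\nu(u-P_Qu)|\le Ch_j^{s-|\nu|},\qquad |\nu|\le\ell, \tag{2}$$
on any fixed dilate of $Q$ within $I$. Therefore $\|u-S_ju\|_{C^m}\le Ch_j^\beta$. As the supports of the $\chi_Q$ have bounded overlap, we obtain
$$\|u\|_{C^m}\le Ch_j^{-m}\big(\max_{G_j}|u|+h_j^s\big),\qquad \|u\|_{W_m^2}\le Ch_j^{-m}\big(\operatorname{rms}(u|_{G_j})+h_j^s\big). \tag{3}$$

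*The pilot estimator.* Choose levels $j_0$ and $j_*$ with
$$h_{j_0}\asymp(\log n/n)^{1/(2s+d)},\qquad h_{j_*}\asymp n^{-1/(2s+d)}.$$
Divide $n/4$ observations equally among the nodes of each of these two levels.

A node $t\in G_{j_0}$ receives of order $h_{j_0}^{-2s}\log n$ observations. Split them into $\lceil C\log n\rceil$ equal groups, and let $Z_t$ be the median of the group means. By the inequalities of Chebyshev and Hoeffding, for suitable constants the event
$$\Omega=\big\{|Z_t-a(t)|\le C_0h_{j_0}^s\ \text{ for all }t\in G_{j_0}\big\}$$
has probability at least $1-n^{-2}$.

At $t\in G_{j_*}$, let $Z'_t$ be the median of five group means. Then $P(|Z_t'-a(t)|>yh_{j_*}^s)\le Cy^{-6}$, so $E|Z_t'-a(t)|^4\le Ch_{j_*}^{4s}$.

Fix a finite $n^{-1}$-net of $\Sigma$ in the uniform norm. Among its elements $f$ with $\max_{G_{j_0}}|Z-f|\le2C_0h_{j_0}^s$, let $\tilde a$ minimize $\operatorname{rms}(Z'-f|_{G_{j_*}})$. If there is no such element, take any element of the net. Put $u=a-\tilde a\in2\Sigma$. On $\Omega$ the element nearest to $a$ is admissible, so
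$$\max_{G_{j_0}}|u|\le3C_0h_{j_0}^s,\qquad \operatorname{rms}(u|_{G_{j_*}})\le2\operatorname{rms}(Z'-a|_{G_{j_*}})+n^{-1}.$$
By (3) and Jensen's inequality,
$$\|u\|_{C^m}\le Ch_{j_0}^\beta\ \text{ on }\Omega,\qquad E\|u\|_{W_m^2}^4\mathbf 1_\Omega\le Ch_{j_*}^{4\beta}. \tag{4}$$

*Expansion of the error.* We have $u=S_{j_0}u+\sum_{j>j_0}(S_ju-S_{j-1}u)$ in $C^m$, where
$$S_{j_0}u=\sum_{Q,t}u(t)\,\chi_QL_{Q,t},\qquad S_ju-S_{j-1}u=\sum_{Q,Q',t}\big(u(t)-P_{Q'}u(t)\big)\chi_Q\chi_{Q'}L_{Q,t}.$$
Here $t$ is a node of $Q$, and $Q'$ runs over the cubes of level $j-1$ with $\chi_Q\chi_{Q'}\not\equiv0$.

Write the sum of level $j$ as $\sum_\lambda c_\lambda(u)e_\lambda$. It has $N_j\asymp2^{jd}$ terms. Put $x^j_\lambda=h_j^{-s}c_\lambda(u)$ and $\Phi_jz=h_j^s\sum_\lambda z_\lambda e_\lambda$. By (2) and the bound at the nodes of $G_{j_0}$, we have $|x^j|_\infty\le C$ on $\Omega$. Bounded overlap gives
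$$\|\Phi_jz\|_{C^m}\le Ch_j^\beta|z|_\infty,\qquad \|\Phi_jz\|_{W_m^2}\le Ch_j^\beta\operatorname{rms}(z). \tag{5}$$
The remainder in Taylor's formula for $\mathfrak A$ is at most $\|u\|_X^\gamma$. Together with (4), this proves our first result.

**Theorem 1** *Let (a1), ($\varepsilon$1), ($\mathfrak A$1) and ($\mathfrak A$2) hold with $1<\gamma\le4$. Then*
$$\mathfrak A(a)=\mathfrak A(\tilde a)+\sum_{r=1}^k\frac1{r!}D^r\mathfrak A(\tilde a)(u,\dots,u)+R_n,\qquad u=\sum_{j\ge j_0}\Phi_jx^j. \tag{6}$$
*On $\Omega$ we have $|x^j|_\infty\le C$ and $|R_n|\le C(\log n/n)^{\gamma\beta/(2s+d)}$. If $X=W_m^2$, then also $E|R_n|\mathbf 1_\Omega\le C\psi_3$.*

## 3. Choice of the design

In this section we condition on the pilot observations and assume that $\Omega$ occurs.

Each $c_\lambda(u)$ is a combination of boundedly many values of $u$, with bounded weights. Replace these values by new residuals $Y-\tilde a(t)$. This gives an unbiased estimate of $x_\lambda^j$ with second moment at most $Ch_j^{-2s}$, which we call a *query* of $\lambda$.

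Let $\mu$ be a positive probability vector. Draw $\lambda$ from $\mu$, query it, and form the vector whose only nonzero coordinate is the answer divided by $\mu_\lambda$, in position $\lambda$. The average $\hat x$ of $n'$ independent such vectors satisfies
$$E\hat x=x^j,\qquad \operatorname{Cov}\hat x\preceq q^{-1}\operatorname{diag}(1/\mu_\lambda),\qquad q=cn'h_j^{2s}. \tag{7}$$
We choose $\mu$ by means of the following classical result (see [18]).

**Grothendieck's inequality.** *Let $B$ be a bilinear form on $\mathbb R^{N_1}\times\mathbb R^{N_2}$ with $|B(y,z)|\le|y|_\infty|z|_\infty$. There are probability vectors $\mu,\mu'$ such that*
$$|B(y,z)|\le2\Big(\sum\mu_\lambda y_\lambda^2\Big)^{1/2}\Big(\sum\mu'_\lambda z_\lambda^2\Big)^{1/2}.$$

An index used as the argument of a form will stand for the corresponding basis vector, and $0/0=0$. By duality, the inequality gives
$$\sum_\lambda B(\lambda,z)^2/\mu_\lambda\le4|z|_\infty^2\qquad\text{for all }z. \tag{8}$$

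**Lemma 1** *Let $r\le3$, let $T$ be an $r$-linear form on $\mathbb R^{N_1}\times\dots\times\mathbb R^{N_r}$, and let $x^1,\dots,x^r$ be unknown vectors with $|x^i|_\infty\le C$. In one round we choose positive probability vectors $\mu^i$ and receive conditionally independent unbiased estimates $\hat x^i$ with $\operatorname{Cov}\hat x^i\preceq q_i^{-1}\operatorname{diag}(1/\mu^i_\lambda)$, where $q_1\ge\dots\ge q_r$.*

*(i) If $|T(z^1,\dots,z^r)|\le\prod|z^i|_\infty$, there is an estimator $\widehat T$, using one round for $r\le2$ and two rounds for $r=3$, such that*
$$E\big(\widehat T-T(x^1,\dots,x^r)\big)^2\le\frac C{q_r}\prod_{l<r}\Big(1+\frac{N_l}{q_l}\Big). \tag{9}$$

*(ii) If $|T(z^1,\dots,z^r)|\le\prod\operatorname{rms}(z^i)$, one round with uniform $\mu^i$ gives (9).*

**Proof** We take $\widehat T=T(\hat x^1,\dots,\hat x^r)$, computed from the last round. For $S\subset\{1,\dots,r\}$, let $T_S$ be the array obtained by substituting $x^i$ in the places $i\notin S$. Expand $\widehat T$ in the independent centered vectors $\hat x^i-x^i$. The terms are orthogonal, and tensor products preserve the order of positive semidefinite matrices. Hence
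$$\operatorname{Var}\widehat T\le\sum_{S\ne\emptyset}V_S(\mu),\qquad V_S(\mu)=\sum_{\lambda_S}\frac{T_S(\lambda_S)^2}{\prod_{l\in S}q_l\mu^l_{\lambda_l}}. \tag{10}$$
It suffices to obtain, with $i=\max S$,
$$EV_S(\mu)\le\frac C{q_i}\prod_{l\in S\setminus\{i\}}\frac{N_l}{q_l}. \tag{11}$$
If $\mu^l\ge c/N_l$ for all $l$, then (11) follows from
$$\sum_{\lambda_S}T_S(\lambda_S)^2/\mu^i_{\lambda_i}\le C. \tag{12}$$

In case (ii), fix all indices except $\lambda_i$. A basis vector of $\mathbb R^{N_l}$ has $\operatorname{rms}$ equal to $N_l^{-1/2}$, so
$$N_i\sum_{\lambda_i}T_S(\lambda_S)^2\le C\prod_{l\in S\setminus\{i\}}N_l^{-1}.$$
Summing over the other indices gives (12).

In case (i), we may find a separate probability vector for each $S$. For each place we then average the vectors found for it together with the uniform vector.

For $r=1$, take $\mu_\lambda$ proportional to $|T(\lambda)|$. For $r=2$, inequality (8) gives (12) when $|S|=1$. Averaging (8) over sign vectors $z$ gives (12) when $|S|=2$.

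Let $r=3$. For each sign vector $y$, let $\mu^y$ satisfy (8) for the form $T(\cdot,y,\cdot)$. Put $\bar\mu=E_y\mu^y$, where $y$ is uniform. The Khintchine and Cauchy–Schwarz inequalities give
$$\sum_{\lambda'}T(\lambda,\lambda',z)^2\le2\big(E_y|T(\lambda,y,z)|\big)^2\le2\bar\mu_\lambda\,E_y\frac{T(\lambda,y,z)^2}{\mu^y_\lambda}.$$
Consequently,
$$\sum_{\lambda,\lambda'}T(\lambda,\lambda',z)^2/\bar\mu_\lambda\le8|z|_\infty^2 .$$
After permuting the places, this gives (12) for $|S|=2$. Averaging over sign vectors $z$ gives it for $|S|=3$. We thus have probability vectors $\pi^i\ge c/N_i$, depending only on $T$, that satisfy (11) whenever $|S|\ge2$.

For $S=\{i\}$ we must estimate the vector $g=T_{\{i\}}$, which satisfies $|g|_1\le C$. Run a first round with the $\pi^l$, and obtain $\hat g$ by substituting its estimates in the other two places. Put $\Delta^2=\sum_\lambda(\hat g_\lambda-g_\lambda)^2/\pi^i_\lambda$. Applying (10) to each coordinate of $\hat g$ yields
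$$q_i^{-1}E\Delta^2\le\sum_{S\supsetneq\{i\}}V_S(\pi). \tag{13}$$
In the second round use
$$\mu^i_\lambda=\tfrac12\big(\pi^i_\lambda+|\hat g_\lambda|/|\hat g|_1\big),$$
or $\mu^i=\pi^i$ if $\hat g=0$. Since $|\hat g|_1\le|g|_1+\Delta$,
$$\sum_\lambda g_\lambda^2/\mu^i_\lambda\le4|\hat g|_1^2+4\Delta^2\le8|g|_1^2+12\Delta^2.$$
By (13), $EV_{\{i\}}(\mu)$ is at most $C/q_i$ plus a constant multiple of terms already bounded in (11). Finally, $\mu^l\ge\pi^l/2$, so $V_S(\mu)\le8V_S(\pi)$ for $|S|\ge2$. Summing in (10) proves (9). □

## 4. Convergence rate

We apply Lemma 1 to every combination of levels in (6).

**Lemma 2** *Condition on the pilot observations, and let $\Omega$ occur. Let $A$ be a known $r$-linear form on $X$ of norm at most $1$, where $r\le3$. From $n/6$ new observations, $A(u,\dots,u)$ can be estimated with root mean square error at most $C\psi_1$ for $r=1$, and at most $C\psi_2$ for $r=2,3$. This takes one stage for $r\le2$ and two stages for $r=3$. If $X=W_m^2$, it takes one stage, whose design depends on neither $A$ nor $\tilde a$.*

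**Proof** First let $r=1$ and $m=0$. If $X=C^0$, then $A$ is a signed measure $\nu$ with total variation $\|\nu\|\le1$. Draw the points from $|\nu|/\|\nu\|$ and average
$$\|\nu\|\,\frac{d\nu}{d|\nu|}(t_i)\,\big(Y_i-\tilde a(t_i)\big), \tag{14}$$
using zero if $\nu=0$. If $X=L^2$, then $A(u)=\int gu$ with $\|g\|_{L^2}\le1$. Draw uniform points and average $g(t_i)(Y_i-\tilde a(t_i))$. In both cases the error is at most $Cn^{-1/2}=C\psi_1$.

In the remaining cases, expand
$$A(u,\dots,u)=\sum_bA(\Phi_{j_1}x^{j_1},\dots,\Phi_{j_r}x^{j_r})$$
over blocks $b=(j_1,\dots,j_r)$. Within each block, relabel the places so that $j_1\le\dots\le j_r$, and put $p=\sum j_i$. By (5), the block is $C2^{-\beta p}$ times a form covered by Lemma 1.

Give the block a fraction $w_b$ of the observations, that is, $\lfloor cw_bn\rfloor$ queries for each place and round. By (7) and (9), its error is at most $C2^{-\beta p}w_b^{-3/2}v_b$, where
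$$v_b=\frac{2^{sj_r}}{\sqrt n}\prod_{l<r}\Big(1+\frac{2^{(s+d/2)j_l}}{\sqrt n}\Big).$$
If $v_b>1$, or if the block receives no queries, estimate it by zero, with error at most $C2^{-\beta p}$. In the latter case $w_b^{-3/2}v_b\ge(w_bn)^{-1/2}\ge c$. The error is therefore always at most $Cw_b^{-3/2}\epsilon_b$, where $\epsilon_b=2^{-\beta p}\min(1,v_b)$.

Choose $w_b$ proportional to $\epsilon_b^{2/5}$. Only finitely many blocks are sampled, and the total error is at most $C[\epsilon]$, where
$$[\epsilon]=\Big(\sum_b\epsilon_b^{2/5}\Big)^{5/2}.$$
To bound this quantity, define for $j\le j'\le j''$
$$\eta_j=2^{-\beta j}\min\big(1,2^{sj}n^{-1/2}\big),\qquad \eta_{jj'}=2^{-\beta p}\min\big(1,2^{(s+d/4)p-d(j'-j)/4}n^{-1}\big),$$
$$\eta_{jj'j''}=2^{-\beta p}\min\big(1,2^{(s+d/3)p}n^{-3/2}\big),$$
where $p$ is always the sum of the indices. Multiplying out $v_b$, we find for $r=1,2,3$, respectively,
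$$\epsilon_b=\eta_{j_1},\qquad \epsilon_b\le2^{-\beta j_1}\eta_{j_2}+\eta_{j_1j_2},$$
$$\epsilon_b\le2^{-\beta(j_1+j_2)}\eta_{j_3}+2^{1-\beta j_1}\eta_{j_2j_3}+\eta_{j_1j_2j_3}. \tag{15}$$

If $m\ge1$, the sequence $\eta_j$ decreases geometrically on both sides of a peak of order $\psi_1$. Thus $[(\eta_j)]\le C\psi_1$, which settles the case $r=1$. If $m=0$, then $[(\eta_j)]\le C\psi_1\log^{5/2}n$.

For fixed $l=j'-j$, the sequence $\eta_{jj'}$ decreases geometrically in $p$ on both sides of its peak, because $0<\beta<s+d/4$. The peak is at most $\psi_22^{-\beta dl/(4s+d)}$. Hence $[(\eta_{jj'})]\le C\psi_2$.

At most $(p+1)^2$ triples have sum $p$, so
$$[(\eta_{jj'j''})]\le Cn^{-9\beta/(6s+2d)}\log^5n.$$
This is $o(\psi_2)$, since $9(4s+d)>4(6s+2d)$.

Each additional factor $2^{-\beta j}$ in (15), summed over $j\ge j_0$, contributes at most $Ch_{j_0}^\beta$. Moreover, $h_{j_0}^\beta\psi_1\log^{5/2}n=o(\psi_2)$, because
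$$\frac1{2s+d}+\frac1{2s}>\frac4{4s+d}.$$
Thus $[\epsilon]\le C\psi_2$ for $r=2,3$.

All blocks are sampled in parallel. For $X=W_m^2$ the sampling distributions are uniform, and $\tilde a$ can be subtracted after the observations have been made. □

**Theorem 2** *Let (a1) and ($\varepsilon$1) hold, and let $\gamma>1$. Then*
$$\mathcal R_n^{(3)}(C^m)\le C\big(\psi_1+\psi_2+\psi_3\log^{\gamma/2}n\big),\qquad \mathcal R_n^{(1)}(W_m^2)\le C(\psi_1+\psi_2+\psi_3).$$
*If $s>d/4$ or $\gamma\le3$, the first bound also holds for $\mathcal R_n^{(2)}(C^m)$.*

**Proof** Let $\gamma\le4$. Estimate the terms of (6) by Lemma 2, and truncate the result to $[-2,2]$. The complement of $\Omega$ contributes at most $3n^{-2}$. Theorem 1 now gives both bounds, and the third stage is used only if $\gamma>3$. For $W_m^2$, all design points can be chosen at the outset.

If $\gamma>4$, use the inclusion $\mathcal F^\gamma\subset\mathcal F^4$. The remainder $(\log n/n)^{4\beta/(2s+d)}$ is $o(\psi_2)$.

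If $s>d/4$ and $\gamma>3$, use $\mathcal F^\gamma\subset\mathcal F^3$ instead. The remainder is again $o(\psi_2)$, since then $3/(2s+d)>4/(4s+d)$. □

## 5. Lower bounds

In this section the errors are normal. We use the method of two fuzzy hypotheses [21, Section 2.7] in the following form. Suppose that, under two priors, with probability $1-o(1)$ we have $a\in\Sigma$ and $\mathfrak A(a)$ lies in two respective sets at distance $\Delta$. Suppose also that the total variation distance between the two laws of the data is bounded away from $1$, as it is when their Kullback divergence is bounded. Then the maximal risk is at least $c\Delta$. The data include the auxiliary randomization.

Let $\phi$ be a sufficiently regular compactly supported orthonormal wavelet on $\mathbb R^d$, and put $\phi_{j\lambda}(t)=\phi(2^jt-\lambda)$. For each large $j$ select $M=M_j\asymp2^{jd}$ translates with disjoint supports inside $I$, where $M$ is a power of $2$. Define
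$$\theta_{j\lambda}(f)=2^{jd}\int f\phi_{j\lambda},\qquad \Theta_jf=2^{jm}M^{-1/2}\big(\theta_{j\lambda}(f)\big)_\lambda\in\mathbb R^M.$$
The standard wavelet estimates [15] give
$$\sum_j|\Theta_jf|_2^2\le C\|f\|_{W_m^2}^2,\qquad 2^{jm}|\theta_{j\lambda}(f)|\le C\|f\|_{C^m}. \tag{16}$$

For $x\in\mathbb R^M$ put $a_x=\delta\sum_\lambda x_\lambda\phi_{j\lambda}$. Then
$$\|a_x\|_{C^s}\le C\delta2^{js}|x|_\infty,\qquad \Theta_ja_x=\delta2^{jm}M^{-1/2}x,$$
and $\Theta_{j'}a_x=0$ for $j'\ne j$. Under $a_x$, any sequential design produces observations
$$y_i=Y_i/\sigma=v_ix_{\lambda_i}+\xi_i,\qquad v_i^2\le q/n,\qquad q=n\delta^2\|\phi\|_\infty^2/\sigma^2.$$
Here the $\xi_i$ are standard normal, and $v_i,\lambda_i$ are determined by the past. At any time the likelihood of $x$ is proportional to
$$\exp\big(\langle S,x\rangle-\tfrac12\langle x,Dx\rangle\big),\qquad S_\lambda=\sum_{i:\lambda_i=\lambda}v_iy_i, \tag{17}$$
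where $D$ is diagonal with entries $D_\lambda=\sum_{i:\lambda_i=\lambda}v_i^2$. In particular, $\operatorname{tr}D\le q$.

**Theorem 3** *For every $\gamma>1$,*
$$\mathcal R_n^{(n)}(C^m)\ge\mathcal R_n^{(n)}(W_m^2)\ge c\Big(\psi_1+\frac{\psi_2}{\log n}+\psi_3\Big).$$
*The bound $c\psi_2/\log n$ holds for a single bounded quadratic functional $\mathfrak Q$ on $W_m^2$, which does not depend on $n$.*

**Proof** The first inequality follows from the inclusion of the classes. We treat the three terms separately.

*The term $\psi_1$.* Take $\delta=c2^{-js}\asymp n^{-1/2}$ and $\mathfrak A(f)=cM^{-1/2}\langle\Theta_jf,\mathbf 1\rangle$. Compare $x=0$ with $x=\mathbf 1$. The divergence is at most $q/2\le C$, and the values of $\mathfrak A$ differ by $c\delta2^{jm}\asymp\psi_1$.

*The term $\psi_2$.* Let $B_j$ be the normalized Sylvester–Hadamard matrix of order $M_j$. It is symmetric and orthogonal, has trace zero, and has entries $\pm M_j^{-1/2}$. By (16),
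$$\mathfrak Q(f)=\sum_j\langle\Theta_jf,B_j\Theta_jf\rangle$$
is a bounded quadratic functional on $W_m^2$. Since $U$ is bounded, a multiple of $\mathfrak Q$ belongs to $\mathcal F^\gamma(W_m^2)$.

Choose $2^{j(2s+d/2)}\asymp n$ and $\delta=c2^{-js}/\sqrt{\log M}$, so that $q\le C\sqrt M/\log M$. Write $B=B_j$, and let $J$ be the identity matrix. Take the priors $N(0,J)$ and $N(0,J+B/2)$ for $x$, and let $P_0,P_1$ be the laws of the data.

Under either prior, with probability $1-o(1)$ we have $|x|_\infty\le3\sqrt{\log M}$, and then $a_x\in\Sigma$. The variable $\langle x,Bx\rangle/M$ has mean $0$ or $1/2$, respectively, and variance $O(1/M)$. The values of $\mathfrak Q(a_x)$ are therefore separated by $c\delta^22^{2jm}\asymp\psi_2/\log n$.

It remains to compare $P_0$ and $P_1$. By (17), both posteriors are normal. The first has covariance $G=(J+D)^{-1}$ and mean $b^0=GS$. Put $H=B/2$. The second has covariance
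$$\big((J+H)^{-1}+D\big)^{-1}=G(J+HDG)^{-1}(J+H)=G+G(J+HDG)^{-1}HG,$$
where we used $DG+G=J$. Its mean is therefore
$$b^1=b^0+G(J+HDG)^{-1}Hb^0.$$
As operators on $\ell_\infty$, we have $\|G\|\le1$ and $\|HDG\|\le q/(2\sqrt M)\le1/2$. Hence
$$|b^1-b^0|_\infty\le|Bb^0|_\infty, \tag{18}$$
and the entries of the two posterior covariances differ by at most $M^{-1/2}$.

Under $P_0$, the $i$th observation changes only one coordinate of $b^0$. The change is conditionally centered normal, with variance at most $v_i^2\le q/n$. At any fixed time, each coordinate of $Bb^0$ therefore has moment generating function at most $\exp(\tau^2q/(2M))$ at the point $\tau$. It follows that
$$E_0|Bb^0|_\infty^2\le Cq\log M/M. \tag{19}$$

Given the past, $y_i$ is normal under both laws, with variance at least $1$. The divergence of two such laws is at most half the sum of the squared differences of their means and of their variances. The chain rule, (18) and (19) give
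$$\mathrm{KL}(P_0,P_1)\le Cn\Big(\frac qn\cdot\frac{q\log M}M+\frac{q^2}{n^2M}\Big)\le\frac C{\log M}.$$
This proves the bound for $\mathfrak Q$.

*The term $\psi_3$.* Choose $2^{j(2s+d)}\asymp n$ and $\delta=c_12^{-js}$, so that $q\le Cc_1^2M$. The binary entropy of $1/10$ is less than $1/2$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^M$ of dimension $M/2$ and minimum distance at least $M/10$. By the same entropy inequality, the balls of radius $M/10$ around the $2^{M/2}$ points of $\mathcal C^\perp$ do not cover $\mathbb F_2^M$. Fix a point $z$ outside these balls.

Identify a word $w\in\mathcal C$ with the sign vector $x=((-1)^{w_\lambda})$. For $y\in\mathbb F_2^M$, write $x^y=\prod_{y_\lambda=1}x_\lambda$. Put $\epsilon=\delta2^{jm}$. The points $\Theta_ja_x$, $x\in\mathcal C$, are at mutual distance greater than $\epsilon/2$. Take a smooth $\zeta$ supported in $[-1/16,1/16]$ with $\zeta(0)=1$, and define
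$$\mathfrak A(f)=c\epsilon^\gamma\sum_{x\in\mathcal C}x^z\,\zeta\big(|\Theta_j(f-a_x)|_2^2/\epsilon^2\big).$$
The summands have disjoint supports, so $\|D^r\mathfrak A\|\le Cc\epsilon^{\gamma-r}$ for $r\le k+1$. For ($\mathfrak A$2), use this with $r=k+1$ at distances below $\epsilon$, and with $r=k$ at larger distances. Thus $\mathfrak A\in\mathcal F^\gamma(W_m^2)$ for small $c$.

Since $z\notin\mathcal C^\perp$, the sets $\{x\in\mathcal C:x^z=\pm1\}$ have equal size. Let $\pi_\pm$ be the uniform priors on them and $P_\pm$ the laws of the data. The functional takes the values $\pm c\epsilon^\gamma$ under these priors, and $\epsilon^\gamma\asymp\psi_3$. By orthogonality of characters,
$$\pi_+(x)-\pi_-(x)=2^{1-M}\sum_{y\in z+\mathcal C^\perp}x^y,\qquad x\in\{-1,1\}^M.$$
Let $P_*$ be the law of the data under the uniform prior on all sign vectors. By (17), its posterior has independent coordinates with means $b_\lambda=\tanh S_\lambda$. Hence
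$$\frac{d(P_+-P_-)}{dP_*}=2\sum_{y\in z+\mathcal C^\perp}b^y. \tag{20}$$

Consider the event $\mathcal E=\{|b|_2^2\le2^{-20}M/10\}$. Every $y$ in (20) has weight $|y|\ge M/10$. On $\mathcal E$, the inequality between the arithmetic and geometric means gives
$$|b^y|\le\big(|b|_2^2/|y|\big)^{|y|/2}\le2^{-M}.$$
So (20) is at most $2^{1-M/2}$ in absolute value on $\mathcal E$.

On the other hand, for every fixed sign vector $x$,
$$b_\lambda^2\le\min(1,S_\lambda^2)\le2D_\lambda+2\Big(\sum_{i:\lambda_i=\lambda}v_i\xi_i\Big)^2.$$
Thus $E_x|b|_2^2\le4q$. For small $c_1$, Markov's inequality gives $P_\pm(\mathcal E^c)\le1/4$. The total variation distance between $P_+$ and $P_-$ is then at most $1/4+2^{-M/2}$. □

**Corollary** *If $s\ge d/4$ and $\gamma>1+d/(2s)$, then for both spaces*
$$\mathcal R_n^{(3)}(X)\asymp\mathcal R_n^{(n)}(X)\asymp n^{-(s-m)/(2s)}.$$
*If $s<d/4$ or $\gamma<1+d/(2s)$, these risks are larger by a power of $n$.*

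The setting of [3] corresponds to $d=1$, $\gamma=2$ and $X=W_m^2$. There $\psi_2\le\psi_3$, and the exact order is $n^{-\beta/(2s)}+n^{-2\beta/(2s+1)}$. We have not determined the exact logarithmic factor when $\psi_2$ dominates, or when $\psi_3$ dominates and $X=C^m$.

For $C^m$, more than one stage is necessary.

**Theorem 4** *For every $\gamma>1$,*
$$c(\log n)^{-\gamma\beta/d}\,n^{-\beta/(2s+d)}\le\mathcal R_n^{(1)}(C^m)\le C(\log n/n)^{\beta/(2s+d)}.$$

**Proof** By (4), the plug-in estimator $\mathfrak A(\tilde a)$ gives the upper bound.

For the lower bound, let $2^{j(2s+d)}\asymp n$ and $\delta=c2^{-js}$. Choose a coarser level $i$ with $2^{id}\asymp\log n$ and $2^{M_i/2}\ge M_j$. The code of the preceding proof, taken at level $i$, supplies a function $f_\lambda\in\frac12\Sigma$ for each index $\lambda$ of level $j$. The points $\Theta_if_\lambda$ are at mutual distance greater than $\epsilon/2$, where $\epsilon\asymp2^{-i\beta}$. Put
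$$\mathfrak A(f)=c\epsilon^\gamma\sum_\lambda\zeta\big(|\Theta_i(f-f_\lambda)|_2^2/\epsilon^2\big)\,2^{jm}\theta_{j\lambda}(f).$$
The supports are again disjoint. By (16) and the boundedness of $U$, the same derivative estimates show that $\mathfrak A\in\mathcal F^\gamma(C^m)$.

For any one-stage design, the support of some $\phi_{j\lambda}$ contains at most $n/M_j$ points in expectation. The divergence between the laws under $f_\lambda$ and $f_\lambda+\delta\phi_{j\lambda}$ is then at most $Cn\delta^2/M_j\le C$. The two values of $\mathfrak A$ differ by $c\epsilon^\gamma\delta2^{jm}$, which has the stated order. □

## 6. Central limit theorem

We now add one condition.

- ($\mathfrak A$3) For every $f\in\Sigma$, the derivative $D\mathfrak A(f)$ is integration against a finite signed measure $\nu_f$ on $I$. Its total variation $\|\nu_f\|$ is continuous in $f\in\Sigma$ for the uniform norm.

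For $m=0$ this follows from ($\mathfrak A$1), ($\mathfrak A$2) and the Riesz representation theorem.

**Theorem 5** *Let (a1) and ($\varepsilon$1) hold, and let $\mathfrak A\in\mathcal F^\gamma(C^m)$ satisfy ($\mathfrak A$3).*

*(i) Suppose that $s>2m+d/4$ and $\gamma>(2s+d)/(2\beta)$. There is a two-stage procedure such that, for any true functions $a_n\in\Sigma$ converging uniformly to $a$,*
$$\sqrt n\big(\widehat{\mathfrak A}-\mathfrak A(a_n)\big)\xrightarrow{d}N\big(0,\sigma^2\|\nu_a\|^2\big),$$
*and the second moments converge.*

*(ii) If the errors are normal and $\|a\|_{C^s}<L$, then for all sequential designs and estimators $T_n$,*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{\|f-a\|_{C^s}\le H/\sqrt n}nE_f\big(T_n-\mathfrak A(f)\big)^2\ge\sigma^2\|\nu_a\|^2.$$

*(iii) If $2m<s<2m+d/4$, the functional $\mathfrak Q$ satisfies ($\mathfrak A$3), but its sequential minimax risk exceeds $n^{-1/2}$ by a power of $n$.*

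**Proof** (i) The condition on $s$ implies $3>(2s+d)/(2\beta)$, so we may assume that $\gamma\le3$. Construct the pilot estimator and the estimator of the quadratic term of (6), if present, with $n'=\lfloor n/\log n\rfloor$ in place of $n$. Both $\gamma\beta/(2s+d)$ and $4\beta/(4s+d)$ exceed $1/2$. By Theorem 1 and Lemma 2, on $\Omega$ the remainder and the error in the quadratic term are $o(n^{-1/2})$ in root mean square.

In the second stage, use also the remaining $n''\sim n$ observations for the average (14) with $\nu=\nu_{\tilde a}$. Its error is
$$\frac{\|\nu_{\tilde a}\|}{n''}\sum_{i}\frac{d\nu}{d|\nu|}(t_i)\,\varepsilon_i$$
plus a centered term with conditional variance at most $\|\nu_{\tilde a}\|^2\|u\|_\infty^2/n''$. By ($\mathfrak A$3), compactness and (4), $\|\nu_{\tilde a}\|$ is bounded and tends to $\|\nu_a\|$ in probability. The centered term is therefore negligible.

Given the design, the displayed sum is a sum of the errors with fixed signs. Lindeberg's condition holds uniformly in these signs, and the conditional variance of the displayed expression is $\sigma^2\|\nu_{\tilde a}\|^2/n''$.

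Finally, truncate the estimator to $[-2,2]$. This does not change the limit law or increase the error. The complement of $\Omega$ now contributes $O(n'^{-2})=o(1/n)$ to the mean square error. Hence the upper limit of the second moments is at most $\sigma^2\|\nu_a\|^2$, and Fatou's lemma gives the reverse inequality.

(ii) Let $g$ be smooth with $\|g\|_\infty\le1$, and consider the family $a+\tau g$. Under any sequential design, its Fisher information is $\sigma^{-2}E\sum g(t_i)^2\le n/\sigma^2$. The cosine-squared prior on $|\tau|\le H'/\sqrt n$ has information $\pi^2n/H'^2$. The van Trees inequality [10] bounds the Bayes quadratic risk from below by
$$\frac{\big(E\,D\mathfrak A(a+\tau g)g\big)^2}{n/\sigma^2+\pi^2n/H'^2}.$$
The numerator tends to $(\int g\,d\nu_a)^2$. Let $H'\to\infty$, and then take the supremum over $g$.

(iii) We have $D\mathfrak Q(f)g=2\sum_j\langle B_j\Theta_jf,\Theta_jg\rangle$. Here $|\Theta_jf|_2\le C2^{-j\beta}$ for $f\in\Sigma$, and $|\Theta_jg|_2\le C2^{jm}\|g\|_\infty$. Since $\beta>m$, the series converges in total variation, uniformly on $\Sigma$. Its terms are continuous in $f$, which gives ($\mathfrak A$3). The claim follows from Theorem 3, because $4\beta/(4s+d)<1/2$. □

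The thresholds concern the whole class. An individual functional may be estimable under weaker conditions.

## 7. Three examples

(a) Let $d=1$ and $\mathfrak A(a)=\int_0^1(a'^2+a^2)\,dt$, as in [3]. For $s>2$, integration by parts gives
$$\nu_a=2(a-a'')\,dt+2a'(1)\delta_1-2a'(0)\delta_0,$$
where $\delta_0,\delta_1$ are point masses. If $s>9/4$, Theorem 5 applies, with limiting variance
$$4\sigma^2\Big(\int_0^1|a-a''|\,dt+|a'(0)|+|a'(1)|\Big)^2.$$
The design places a positive fraction of the observations at each endpoint where $a'$ does not vanish.

(b) Let $a$ be the logarithm of the conductivity of a medium. The logarithm of its effective conductance is
$$\mathfrak A(a)=\log\min_v\int_Ie^{a(t)}|\nabla v(t)|^2\,dt,$$
where $v\in W_1^2$ equals $0$ and $1$ on two opposite faces of $I$. The minimizer is obtained by inverting a coercive operator that depends analytically on $a\in C(I)$. Hence $\mathfrak A$ is infinitely differentiable on $C(I)$.

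The functional is monotone and satisfies $\mathfrak A(a+c)=\mathfrak A(a)+c$ for constants $c$. Therefore $\nu_a$ is a probability measure. For $s>d/4$, Theorem 5 gives
$$\sqrt n\big(\widehat{\mathfrak A}-\mathfrak A(a)\big)\xrightarrow{d}N(0,\sigma^2).$$
This is the limit law of the sample mean in a medium known to be homogeneous. In dimensions $d\le3$ it is enough that $a$ be Lipschitz. The same conclusion holds for the lowest Dirichlet eigenvalue of $-\Delta+a$, which is simple and hence analytic in $a$.

(c) Let $d=1$, $m\ge1$ and $\mathfrak A(a)=(a^{(m)}(t_0))^2$, also considered in [3]. This functional is not continuous on $W_m^2$, but it is a polynomial on $C^m$. Theorem 2 gives the rate $n^{-(s-m)/(2s)}$.

This rate is optimal. To see this, take an interior point $a$ of $\Sigma$ with $a^{(m)}(t_0)\ne0$. Add a bump of height $cn^{-1/2}$ and width $n^{-1/(2s)}$ whose $m$th derivative does not vanish at $t_0$. The divergence stays bounded under every design, while the functional changes by an amount of order $\psi_1$.

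By the Corollary, no infinitely differentiable functional on $C^m[0,1]$ with $m\ge1$ has a slower sequential rate than this one.
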